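# How Much Privacy Can a Platform Extract? Pivot Mechanisms and the Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform can induce users to give up their privacy by making what it learns on their behalf depend on who shares data. Acemoglu, Fallah, Makhdoumi, Malekian and Ozdaglar [2023] show that such a *pivot mechanism* extracts everything when every user can be counted on to take part. We determine, up to constant factors, how much any mechanism can extract when each user is absent with a fixed probability and users care about different, arbitrarily correlated states. The answer is an area under the *learning curve*, the estimation error as a function of the amount of data. This holds for every Gaussian prior. It holds for every bounded prior up to one additive term, which cannot be dropped. In both cases, per-user leakage vanishes in a large population if and only if every fixed fraction of the data suffices to learn the states. The extraction is carried out by a new mechanism, which releases synthetic data and hides its threat in the random seed. With a single common state, per-user leakage falls to order $n^{-1/2}$, but the platform then chooses to destroy a constant fraction of the information that users value.

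## 1 Introduction

Privacy regulation relies heavily on consent. The hope is that a platform whose users can refuse to share will have to treat their data with care. Acemoglu et al. [2023] identify a basic flaw in this reasoning. Users value what is learned from pooled data, and the platform controls how much is learned. By committing to discard all data unless everybody shares, it obtains everybody's consent to a complete loss of privacy.

That mechanism needs unanimity. If one user in a hundred is offline, a large platform that adopts it almost never learns anything. One might conclude that the threat is a curiosity. But a platform that trains a rich model learns many things at once, and it can make each of them depend on participation in a different way. This leads to our question:

> *When participation is uncertain, how much private information can a platform extract using any mechanism whatsoever? What feature of the data determines the answer?*

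We keep the preferences and the leakage measure of Acemoglu et al. [2023] and make two changes. Each user is available only with probability $p<1$. And user $i$ cares about her own state $\theta_i$, where the states have an arbitrary dependence structure.

Our main result answers the question in terms of a measurable object. Let $R(q)$ be the total error in estimating the states from a random fraction $q$ of the data. The largest total leakage that the platform can sustain is governed by

$$\mathcal A=\int_0^1\big[R(pt^2)-R(p)\big]\,dt .$$

For example, suppose that the per-user error with $k$ records scales as $k^{-\gamma}$. Then per-user leakage is of order $n^{-\min\{\gamma,1/2\}}$, with an extra logarithm at $\gamma=1/2$. The more slowly a platform learns, the less protection consent provides.

Our second result constructs a mechanism that extracts from every user, simultaneously, a constant fraction of her own contribution to $\mathcal A$. It usually releases a decoy that is statistically independent of the data. The decoy is nevertheless more accurate for users who share than for users who do not.

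Our last result returns to the case of one common state. Uncertain participation restores most of the users' privacy there, but it does not restore their welfare.

### 1.1 Related literature

The closest work is Acemoglu et al. [2023], whose environment is the case $p=1$, $\theta_1=\dots=\theta_n$. Cummings et al. [2022], Karimireddy et al. [2022] and Bassily et al. [2026] also study contributors who are rewarded through accuracy. Acemoglu et al. [2022] and Bergemann et al. [2022] show that correlation makes data cheap. In our setting, strong correlation among the states limits extraction. Balzer and Schneider [2022] use the release of information to discipline participation in a different environment.

For a single public decision, total influence and revenue are known to be of order at most $\sqrt n$ (Mailath and Postlewaite [1990], Al-Najjar and Smorodinsky [2000], Gopalan et al. [2015], Xi and Xie [2021]). Our upper bound for a single common state is a version of that principle. The general problem differs in three ways: the outcome is a high-dimensional estimate, it must obey Bayes' rule, and producing it leaks the very information with which users pay. We know of no earlier characterization for this problem.

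Our proofs build on the connection between optimal couplings and Bayesian estimation developed by Liu [2025], Zadik [2026], and Liu and Zadik [2026]. In particular, Lemma A1 is a weighted, fixed-marginal form of Zadik's area argument, together with a binary analogue. We also adapt information chaining (Russo and Zou [2016], Asadi et al. [2018]), the self-bounding argument for chaos processes (Krahmer et al. [2014]), and the tensorization of channel comparisons (Polyanskiy and Wu [2017]). Posterior synthetic data go back to Rubin [1993], and truth-or-noise signals to Lewis and Sappington [1994].

Sections 2 and 3 describe the game. Section 4 states the characterization and proves the upper bounds. Section 5 constructs the mechanism and studies welfare. The remaining proofs are in the Appendix.

## 2 Environment

There are $n$ users. User $i$ holds the record $X_i=\theta_i+Z_i$. The private types $Z_i\sim\mathcal N(0,1)$ are independent of each other and of the state $\theta=(\theta_1,\dots,\theta_n)$. We normalize $\mathbb E\theta_i=0$ and $\mathbb E\theta_i^2=1$.

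Each user is available ($V_i=1$) with probability $p$, independently of everything else. An available user decides whether to share ($S_i=1$), without conditioning on her record. An unavailable user does not share, and absence cannot be told apart from refusal.

A **mechanism** is any randomized map from the labeled shared records to an output $Y$ in a standard Borel space. The platform sees only $Y$ and forms estimates $\hat\theta_i(Y)$ and $\hat Z_i(Y)$. User $i$ receives $\alpha b_i-\beta\ell_i$, whether or not she shares, where

$$b_i=\theta_i^2-(\theta_i-\hat\theta_i)^2,\qquad \ell_i=Z_i^2-(Z_i-\hat Z_i)^2 .$$

The *revealed information* about a random variable $W$ is $\mathcal I(W\mid Y)=\operatorname{Var}(\mathbb E[W\mid Y])$. When the estimates are posterior means, the expected **utility of user $i$** is $\alpha\mathcal I(\theta_i\mid Y)-\beta\mathcal I(Z_i\mid Y)$. The **platform's utility** is

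$$\frac1n\sum_i\mathcal I(\theta_i\mid Y)+\delta L,\qquad L=\sum_i\mathcal I(Z_i\mid Y),\qquad\delta>0 .$$

**Assumption 1.** *We have $0<p<1$ and $\alpha>\beta>0$. The prior is either* Gaussian, *in which case we set $B=1$, or* bounded, *meaning that $|\theta_i|\le B$ for all $i$.*

We maintain this assumption throughout. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$, $\alpha/\beta$ and $B$. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product.

**Definition 1** (Learning curve). *Let $D_q$ contain each labeled record independently with probability $q$, and let $D_q^{-i}$ be the same with user $i$ omitted. Define*

$$r_i(q)=1-\mathcal I(\theta_i\mid D_q),\qquad a_i=\int_0^1\big[r_i(pt^2)-r_i(p)\big]\,dt .$$

*The learning curve is $R=\sum_ir_i$, and its area is $\mathcal A=\sum_ia_i$.*

## 3 Equilibrium

The platform commits to a mechanism, and users then choose simultaneously.

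**Definition 2** (Equilibrium). *An equilibrium of a mechanism consists of sharing probabilities and estimates such that the estimates are posterior means and each available user's choice is optimal given the estimates and the other users' strategies. The* extractable leakage *$L^*$ is the supremum of $L$ over all mechanisms and all their equilibria.*

As in a Stackelberg equilibrium, the platform selects the equilibrium that it prefers. Its optimal utility therefore lies between $\delta L^*$ and $\delta L^*+1$.

**Lemma 1.** *Let $\epsilon_i=V_i-p$. In every equilibrium,*

$$L\le\frac{\alpha}{\beta(1-p)}\,\Pi,\qquad\text{where }\ \Pi=\mathbb E\sum_i\epsilon_i\big(2\theta_i\hat\theta_i-\hat\theta_i^2\big).$$

Thus the platform can extract information only to the extent that it can correlate each user's accuracy with her availability.

In Definition 2, a deviation is not announced to the platform. Acemoglu et al. [2023] instead recompute the posterior at the deviating sharing probability. By the envelope theorem, our incentive constraint is the first-order condition of theirs, so our upper bounds hold under both conventions. We prove the lower bounds under Definition 2.

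## 4 Characterization

**Theorem 1.**

1. *If $\theta\sim\mathcal N(0,K)$ and $K$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then*
$$L^*\asymp\mathcal A\asymp\Psi:=\sum_j\min\{\lambda_j^2,\sqrt{\lambda_j}\}.$$
2. *For every bounded prior,*
$$c\,\mathcal A\le L^*\le C\big(\mathcal A+R(p)\big).$$

Here are some Gaussian examples.

| States | Order of $L^*$ |
|---|---|
| One common state | $\sqrt n$ |
| $d$ equal groups with independent group states | $\sqrt{nd}$ |
| Common state plus individual components of variance $v$ | $\sqrt n+nv^2$ |

When $p=1$, by contrast, the unanimity mechanism extracts at least $n/2$ under every prior.

For intuition, consider the second row. A group's state is learned once a fraction $q\approx d/n$ of the data is available. The platform can release this state only when the group's turnout is above average, which makes each member pivotal with probability about $\sqrt q$. Fubini's theorem gives

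$$a_i=\int_0^p\sqrt{q/p}\,\big(-r_i'(q)\big)\,dq. \tag{1}$$

Theorem 1 therefore says that this square-root exchange rate holds without any group structure, and that the contributions of all scales can be collected at once.

**Corollary 1.** *Consider a sequence of priors with $n\to\infty$ and $p,\alpha,\beta,B$ fixed.*

1. *We always have $L^*\ge c\sqrt n$.*
2. *We have $L^*/n\to0$ if and only if $R(q)/n\to0$ for every fixed $q>0$.*
3. *Suppose that $R(k/n)/n$ is of order $(1+k)^{-\gamma}$ uniformly over $0\le k\le pn$, where $\gamma>0$. Then $L^*/n$ is of order $n^{-\gamma}$ if $\gamma<1/2$, of order $n^{-1/2}\log n$ if $\gamma=1/2$, and of order $n^{-1/2}$ if $\gamma>1/2$.*

The term $R(p)$ in Theorem 1 does not affect these conclusions, but it is needed in general.

**Proposition 1.** *There are priors on $\{-1,1\}^n$ with $\mathcal A\asymp\sqrt n$ and $L^*\asymp R(p)\asymp n^{3/4}$ for large $n$.*

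### 4.1 Proof of Theorem 1

The proof has three parts.

- We bound $\Pi$ by a complexity measure of the posterior mean.
- We compare that measure with the learning curve. For Gaussian priors, we also use the fact that exploiting small eigenvalues itself causes leakage.
- We show that $L^*\ge c\mathcal A$. This is Theorem 2 in Section 5.

For a square-integrable random vector $W$ and an independent $G\sim\mathcal N(0,I)$, define

$$e_W(s)=\mathbb E\big|W-\mathbb E[W\mid sW+G]\big|^2,\qquad\Gamma(W)=\int_0^\infty e_W(s)\,ds .$$

If $W\sim\mathcal N(0,\Sigma)$, then $\Gamma(W)=\frac\pi2\operatorname{tr}\Sigma^{1/2}$.

**Lemma 2.** *Let $\xi,\xi'$ have the same centered law, either supported on $[-B,B]^n$ or Gaussian with coordinate variances at most one. Under any coupling of $(\epsilon,\xi,\xi')$, we have $|\mathbb E\langle\epsilon,\xi\circ\xi'\rangle|\le40B\,\Gamma(\xi)$.*

**Lemma 3.** *For a bounded prior, $m=\mathbb E[\theta\mid X]$ satisfies $\Gamma(m)\le C(\mathcal A+R(p))$.*

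**Lemma 4.** *Let $\xi$ be centered Gaussian with coordinate variances at most one, and let $N$ be a symmetric matrix with operator norm at most one. Under any coupling of $(\epsilon,\xi)$, we have $\mathbb E|N(\epsilon\circ\xi)|^2\le C(\operatorname{tr}N^2+\Gamma(\xi))$.*

**Lemma 5.** *We have $a_i\ge p/(8\sqrt n)$ and $a_i\ge p\,r_i(p)^2/3$. For a Gaussian prior, $\mathcal A\ge c\Psi$.*

**Bounded priors.** Fix an equilibrium. Given $X$, the pair $(\epsilon,Y)$ is independent of $\theta$. Hence $\hat\theta=\mathbb E[m\mid Y]$, and we may replace $\theta$ by $m$ in $\Pi$. Using fresh randomness, draw $\xi,\xi'$ independently from the law of $m$ given $Y$. Then

$$\Pi=2\,\mathbb E\langle\epsilon,m\circ\xi\rangle-\mathbb E\langle\epsilon,\xi\circ\xi'\rangle\le120B\,\Gamma(m)$$

by Lemma 2. Lemmas 1 and 3 give the upper bound.

**Gaussian priors.** Since $\mathbb E[\theta\mid X]=K\,\mathbb E[Z\mid X]$, every equilibrium has $\hat\theta=K\hat Z$. Let $P$ project onto the eigenspaces with $\lambda_j>1$, and put $N=(I-P)K$. Then $\Psi=\operatorname{tr}(PK)^{1/2}+\operatorname{tr}N^2$, and

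$$\hat\theta=h+l,\qquad h=\mathbb E[P\theta\mid Y],\qquad l=N\hat Z .$$

Note that $\mathbb E|\hat Z|^2=L$, $\operatorname{Cov}(\hat Z)\preceq I$ and $\operatorname{Cov}(h)\preceq PK$. Independence gives $\operatorname{Cov}(\epsilon\circ\theta)=p(1-p)I$. By Cauchy–Schwarz, applied in each eigendirection for the first bound,

$$|\mathbb E\langle\epsilon\circ\theta,h\rangle|\le\Psi,\qquad|\mathbb E\langle\epsilon\circ\theta,l\rangle|\le\sqrt{\Psi L},\qquad|\mathbb E\langle\epsilon,l\circ l\rangle|\le\mathbb E|l|^2\le\Psi .$$

Draw $\xi,\xi'$ independently from the law of $P\theta$ given $Y$. Lemmas 2 and 4 give

$$|\mathbb E\langle\epsilon,h\circ h\rangle|=|\mathbb E\langle\epsilon,\xi\circ\xi'\rangle|\le C\Psi,\qquad|\mathbb E\langle\epsilon,h\circ l\rangle|=|\mathbb E\langle N(\epsilon\circ\xi),\hat Z\rangle|\le C\sqrt{\Psi L}.$$

By Lemma 1, $L\le C(\Psi+\sqrt{\Psi L})$, and so $L^*\le C\Psi$. Lemma 5 and Theorem 2 complete the proof. ■

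## 5 Platform choice of mechanism: seeded pivot mechanisms

We construct a mechanism under which all available users share, so that the shared data $D$ have the law of $D_p$. It has three ingredients.

**Synthetic data.** For $0\le s\le s_0:=\sqrt p/(2B)$, define a *weak signal* $U^s$ of $\theta$ as follows.

- For a Gaussian prior, $U^s=s\theta+G$ with $G\sim\mathcal N(0,I)$.
- For a bounded prior, $U_i^s=\operatorname{sgn}(s\theta_i+G_i)$ with independent $G_i$ uniform on $[-1,1]$.

In both cases $\mathbb E[U^s\mid\theta]=s\theta$. The *synthetic release* $U$ is obtained by drawing a state from the posterior given $D$ and generating a weak signal of that draw with $s=s_0$. Put

$$\phi_i(U)=\mathbb E[\theta_i\mid U],\qquad\psi_i(U)=\mathbb E[Z_i\mid U],\qquad g_i=\mathcal I(\theta_i\mid D)-\mathcal I(\theta_i\mid U)\in[0,1].$$

The next lemma is the key step. It provides one coupling that works for all users at once.

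**Lemma 6.** *There is a coupling of a uniform vector $\zeta\in\{-1,1\}^n$ with a copy $\tilde U$ of $U$ such that*

$$\mathbb E[\zeta_i\phi_i(\tilde U)]\ge\frac{s_0}{16}(g_i+a_i)\quad\text{for every }i .$$

**The decoy.** Toss independent fair coins $T_j\in\{0,1\}$, and let $\kappa_i=\mathcal I(\theta_i\mid D_{p/2}^{-i})$. For each $i$, compute the posterior mean $y_i$ of $\theta_i$ from the records of the users $j\ne i$ with $T_jS_j=1$. Convert it into a sign $\sigma_i$. For a bounded prior, draw $\sigma_i$ with mean $y_i/B$. For a Gaussian prior, take $\sigma_i=\operatorname{sgn}y_i$, breaking ties fairly. Then

$$\mathbb E\sigma_i=0,\qquad\mathbb E[\sigma_iZ_i]=0,\qquad\mathbb E[\sigma_i\theta_i]\ge\kappa_i/(2B). \tag{2}$$

In the Gaussian case, the inequality holds because $\mathbb E|y|\ge\frac12\mathbb Ey^2$ for a centered normal $y$ of variance at most one.

Next, draw independent signs $\eta_i$ with means $(1-T_i)(S_i-p)$, and set $\zeta=\eta\circ\sigma$. The *decoy* $\tilde U$ is drawn from this seed $\zeta$ using the coupling of Lemma 6.

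**Disclosure.** *Disclosure at rates $x\in[0,1]^n$* outputs each shared record $X_i$, with its label, independently with probability $x_i$.

**Definition 3** (Seeded pivot mechanism). *Let $\kappa=(\alpha-\beta)/(4\alpha)$ and $\tau=p\kappa s_0/(192B)$. The mechanism picks one of three blocks uniformly, announces which one, and runs it.*

1. *Output $U$ with probability $\tau$ and $\tilde U$ otherwise, without saying which.*
2. *Disclose at rates $x_i=\frac12\mathbf 1\{\kappa_i<\kappa\}$.*
3. *Disclose at rates $x_i=3\tau^2a_i$.*

**Theorem 2.** *Under the seeded pivot mechanism, sharing by all available users is a strict equilibrium, and*

$$\mathcal I(Z_i\mid Y)\ge\tfrac12p\tau^2a_i\quad\text{for every }i .$$

*Moreover, the joint law of $(\theta,Z,Y)$ is the same as it would be if the decoy were drawn independently of everything else.*

Block 1 creates the incentive to share. Because decoys are common, the platform shrinks its estimates toward zero, so a user gains from any nudge in the direction of her true state. The seed nudges sharers in that direction and non-sharers in the opposite one. The resulting incentive is of order $\tau$, while the privacy cost of the synthetic release is of order $\tau^2$. Block 2 handles users whose states cannot be guessed from the others' data, and Block 3 converts the incentive into leakage.

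The last sentence of the theorem matters for audits. The rigging of the seed cannot be detected from states, records and outputs alone. An auditor must also see who took part.

### 5.1 Proof of Theorem 2

Write $\partial_iW=\mathbb E[W\mid S_i=1]-\mathbb E[W\mid S_i=0]$. User $i$'s gain from sharing is $\partial_i(\alpha b_i-\beta\ell_i)$.

**Lemma 7.** *The decoy has the law of $U$ and is independent of $(\theta,Z)$. Hence $\hat\theta=\tau\phi$ and $\hat Z=\tau\psi$ in Block 1. Conditional on the decoy being used, the gain from sharing is at least $\alpha\tau\kappa_is_0(g_i+a_i)/(32B)$.*

**Lemma 8.** *Conditional on the synthetic release being used, the gain from sharing is at least $-3\alpha\tau g_i/p$.*

Consider first disclosure at rates $x$. Let $I_i^+$ and $I_i^-$ be the revealed information about $\theta_i$ when record $i$ is and is not disclosed. Then $\max\{\frac12,I_i^-\}\le I_i^+\le1$. If the record is not disclosed, then $\hat Z_i=0$. If it is, the errors in $\hat\theta_i$ and $\hat Z_i$ sum to zero, so the revealed information about $Z_i$ is also $I_i^+$. Therefore

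$$\text{gain from sharing}=x_i\big[(\alpha-\beta)I_i^+-\alpha I_i^-\big]\ge-\beta x_i,\qquad\text{leakage}=px_iI_i^+\ge px_i/2. \tag{3}$$

Suppose that $\kappa_i\ge\kappa$. The gain in Block 2 is zero. By Lemmas 7 and 8 and $1-\tau\ge\frac12$, the gain in Block 1 is at least

$$\frac{3\alpha\tau^2}{p}(g_i+a_i)-\frac{3\alpha\tau^2}{p}g_i\ge3\alpha\tau^2a_i .$$

Suppose instead that $\kappa_i<\kappa$. In Block 2 we have $I_i^-\le\kappa_i$, so (3) gives a gain of at least $\alpha\kappa/2$. The gains in Blocks 1 and 2 then sum to at least $\alpha\kappa/2-3\alpha\tau^2/p\ge3\alpha\tau^2a_i$.

In either case, Block 3 costs at most $3\beta\tau^2a_i$. The overall gain is therefore at least $(\alpha-\beta)\tau^2a_i$, which is positive by Lemma 5. The leakage bound follows from (3) for Block 3, and the last claim follows from Lemma 7. ■

### 5.2 User welfare

By Corollary 1, a common state gives the lowest possible order of leakage. Even then, the platform's choice harms users.

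**Theorem 3.** *Let $\theta_1=\dots=\theta_n\sim\mathcal N(0,1)$, fix $\delta>0$, and let $n$ be large. In every equilibrium of any mechanism that gives the platform at least half of its optimal utility, $\mathcal I(\theta_1\mid Y)\le1-c$. In particular, each user's utility is at most $\alpha(1-c)$. Yet a mask-shuffle mechanism has an equilibrium in which each user's utility tends to $\alpha$.*

When turnout is random, a threat creates strong incentives only if it is often carried out. The platform willingly gives up a bounded amount of useful information in exchange for leakage of order $\sqrt n$.

## 6 Conclusion

The power of pivot mechanisms survives uncertain participation to an extent that can be read from the learning curve. Consent forces per-user leakage to vanish exactly when almost all of the data are redundant.

Our results concern orders of magnitude, and the constant in Theorem 2 is small. They also rely on commitment and on the platform's choice of equilibrium. Sharp constants, unique implementation, and efficient computation of the coupling in Lemma 6 remain open.

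## A Proofs

### Preliminaries

We write $\mathrm{MI}$ for mutual information and put $j_W(s)=\mathrm{MI}(W;sW+G)$. The I-MMSE identity of Guo et al. [2005] states that $j_W(s)=\int_0^su\,e_W(u)\,du$ for square-integrable $W$. Since $e_W$ is nonincreasing, it follows that

$$\Gamma(W)=\int_0^\infty\frac{j_W(s)}{s^2}\,ds,\qquad\frac{s^2}2e_W(s)\le j_W(s)\le\frac{s^2}2e_W(0),\qquad j_W(s)\le s\Gamma(W),\qquad e_W(s)\le\frac{\Gamma(W)}s. \tag{A1}$$

Suppose that $\mathbb Ee^{\langle\epsilon,v\rangle}\le e^{|v|^2/2}$ for all $v$. This holds for our $\epsilon$ and for a standard Gaussian vector. For any square-integrable $W$, the Donsker–Varadhan inequality gives $t\,\mathbb E\langle\epsilon,W\rangle\le\mathrm{MI}(\epsilon;W)+t^2\mathbb E|W|^2/2$ for all real $t$. Hence

$$|\mathbb E\langle\epsilon,W\rangle|\le\sqrt{2\,\mathrm{MI}(\epsilon;W)\,\mathbb E|W|^2}. \tag{A2}$$

**Lemma A1.** *Fix $\omega\in\mathbb R_+^n$, a square-integrable vector $W$, and a law $\nu$ on $\mathbb R^n$ with finite second moments. Consider either of two cases.*

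- *$U^s=sW+G$ with standard Gaussian $G$, $s\ge0$, and $\chi=0$.*
- *$|W_i|\le B$, $\nu$ has bounded support, $U^s$ is the binary weak signal of $W$, $0\le s\le1/(2B)$, and $\chi=B$.*

*Let $F(s)$ be the maximum of $\sum_i\omega_i\mathbb E[U_i^s\xi_i]$ over couplings of $U^s$ with $\xi\sim\nu$. Then $F$ is Lipschitz and, almost everywhere,*

$$F'\le\chi F+(1-\chi s)H,\qquad H(s)=\frac12\sum_i\omega_i\Big(\mathbb E\xi_i^2+\mathbb E\big[\mathbb E[W_i\mid U^s]^2\big]\Big).$$

*Proof.* Use the same noise $G$ for all $s$. The map $s\mapsto U^s$ is Lipschitz in $L^2$ in the first case and in $L^1$ in the second, so $F$ is Lipschitz.

Draw $\xi$ from $U^s$ by an optimal coupling, using fresh randomness. Then $\mathbb E[W_i\xi_i]=\mathbb E[\mathbb E[W_i\mid U^s]\xi_i]$, so $\sum_i\omega_i\mathbb E[W_i\xi_i]\le H(s)$. For $s'<s$,

$$F(s)-F(s')\le\sum_i\omega_i\mathbb E[(U_i^s-U_i^{s'})\xi_i].$$

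This proves the first case.

In the second case, write $\mathbb E[\xi_i\mid U^s]=y_i+U_i^sd_i$, where $y_i$ and $d_i$ depend only on $U_{-i}^s$. We have $\omega_id_i\ge0$. Otherwise, take two values of $U^s$ that differ only in coordinate $i$ and at which $\omega_id_i<0$. Both have positive probability, and exchanging a small equal mass of their conditional laws of $\xi$ would improve the coupling.

Given $(W,G_{-i})$, the signs $U_i^s$ and $U_i^{s'}$ differ with probability $(s-s')|W_i|/2$. When they differ, $U_i^s=\operatorname{sgn}W_i$. Thus

$$\mathbb E[(U_i^s-U_i^{s'})\xi_i]=(s-s')\,\mathbb E\big[W_iy_i+|W_i|d_i\big].$$

Put $H_0=\sum_i\omega_i\mathbb E[W_iy_i]$. Since $F=sH_0+\sum_i\omega_i\mathbb Ed_i$, we obtain $F'\le H_0+B(F-sH_0)$. Finally, $\mathbb E[W_i\xi_i]=\mathbb E[W_iy_i+sW_i^2d_i]$ gives $H_0\le H$. ■

**Lemma A2.** *Let $f(\theta)$ be square integrable, and linear if the prior is Gaussian. For $s\le s_0$, we have $\mathcal I(f\mid U^s)\le\mathcal I(f\mid D_{4B^2s^2})$.*

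*Proof.* Replace the weak signals by masked records one user at a time. At user $i$'s step, condition on the observations of the other users. Let $z$ be the conditional covariance of $f$ and $\theta_i$. The conditional variance of $\theta_i$ is at most $B^2$.

The regression of $f$ on $U_i^s$ is affine, because $U_i^s$ is binary or the pair is jointly Gaussian. The conditional variance of $U_i^s$ is at least $3/4$. So the weak signal reduces the error by at most $\frac43s^2z^2$. Linear regression on $X_i$ shows that the masked record reduces it by at least $4B^2s^2z^2/(1+B^2)\ge2s^2z^2$. ■

### Proof of Lemma 1

Let $\Delta W=\mathbb E[W\mid V_i=1]-\mathbb E[W\mid V_i=0]=\mathbb E[\epsilon_iW]/(p(1-p))$. An available user can imitate an absent one, so $\beta\Delta\ell_i\le\alpha\Delta b_i$. Given $V_i=0$, the output is independent of $Z_i$, so $\mathbb E[\ell_i\mid V_i=0]\le0$. Therefore

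$$\mathcal I(Z_i\mid Y)=\mathbb E\ell_i\le p\,\Delta\ell_i\le\frac{\alpha}{\beta(1-p)}\,\mathbb E[\epsilon_ib_i].$$

Summing over $i$ gives the claim. ■

### Proof of Lemma 2

Observe $t\xi$ and $t\xi'$, for $t\ge0$, each corrupted by a fresh standard Brownian motion. For $k\in\mathbb Z$, let $\xi^k$ be the posterior mean of $\xi$ given its own path up to time $4^k$. That path carries the same information as $2^k\xi+G$. Define $\xi'^k$ in the same way. In $L^2$, $\xi^k\to0$ as $k\to-\infty$ and $\xi^k\to\xi$ as $k\to\infty$. Hence $\xi\circ\xi'=\sum_kW_k$ in $L^1$, where

$$W_k=(\xi^{k+1}-\xi^k)\circ\xi'^{k+1}+\xi^k\circ(\xi'^{k+1}-\xi'^k).$$

We have $\mathbb E|W_k|^2\le12B^2e_\xi(2^k)$. In the Gaussian case, this uses $\mathbb E[x^2y^2]\le3\,\mathbb Ex^2\,\mathbb Ey^2$, which holds for arbitrarily coupled centered normals. The two Brownian motions are independent, so data processing gives $\mathrm{MI}(\epsilon;W_k)\le2j_\xi(2^{k+1})$. By (A1) and (A2),

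$$|\mathbb E\langle\epsilon,W_k\rangle|\le10B\,2^{-k}j_\xi(2^{k+1})\le40B\int_{2^{k+1}}^{2^{k+2}}\frac{j_\xi(s)}{s^2}\,ds .$$

Summing over $k$ gives the claim. ■

### Proof of Lemma 3

Put $\bar{\mathcal A}=\mathcal A+R(p)=\int_0^1R(ps^2)\,ds$ and $J(q)=\mathrm{MI}(\theta;D_q)$. Differentiating in each user's retention probability gives

$$J'(q)=\sum_i\mathrm{MI}(\theta_i;X_i\mid D_q^{-i})\le\frac12\sum_i\mathbb E\operatorname{Var}(\theta_i\mid D_{pq}^{-i})\le\frac{R(pq)}{2(1-p)} .$$

Integration by parts then yields

$$\int_0^1\frac{J(s^2)}{s^2}\,ds+J(1)=2\int_0^1J'(s^2)\,ds\le\frac{\bar{\mathcal A}}{1-p}. \tag{A3}$$

For $s\le1$, let $D'$ be masked data at rate $s^2$, generated from $\theta$ with fresh noise. The chain rule and (A1) give

$$j_m(s)\le\mathrm{MI}(m;D')+\frac{s^2}2\,\mathbb E\big|m-\mathbb E[\theta\mid D']\big|^2\le J(s^2)+2s^2R(ps^2).$$

For $s\ge1$, use $j_m(s)\le J(1)+\mathrm{MI}(m;sm+G\mid\theta)$. Let $\Gamma_\theta$ denote $\Gamma$ of the conditional law of $m$ given $\theta$. By (A1) and (A3),

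$$\Gamma(m)\le\frac{\bar{\mathcal A}}{1-p}+2\bar{\mathcal A}+\mathbb E\Gamma_\theta .$$

To bound $\Gamma_\theta$, apply the first case of Lemma A1 with $\omega_i=1$, taking both $\nu$ and the law of $W$ to be this conditional law. Then $F(s)\ge s\,\mathbb E|W|^2$ and $H=\mathbb E|W|^2-e_W/2$. Hence $\Gamma_\theta\le2F(0)$.

Now $m=\nabla\Phi(\theta+Z)$ for the convex function $\Phi(x)=\log\mathbb E\,e^{\langle x,\theta\rangle-|\theta|^2/2}$. For fixed $\theta$ and any coupling of standard Gaussians $G$ and $Z$,

$$\langle G-Z,\nabla\Phi(\theta+Z)\rangle\le\Phi(\theta+G)-\Phi(\theta+Z),$$

and the right side has mean zero. Thus $F(0)\le\mathbb E[\langle Z,m\rangle\mid\theta]$. Finally, $\mathbb E[Z_im_i]=\mathbb E[X_i\theta_i]-\mathbb Em_i^2=r_i(1)$. So $\mathbb E\Gamma_\theta\le2R(1)\le2\bar{\mathcal A}$. ■

### Proof of Lemma 4

Let $Q<\infty$ be the supremum of $\mathbb E|N(G\circ\xi)|^2$ over couplings of $\xi$ with $G\sim\mathcal N(0,I)$. Given $\epsilon$, draw signs with means $\epsilon_i$ and multiply them by independent half-normal variables. This produces a standard Gaussian $G$ with $\mathbb E[G\mid\epsilon,\xi]=\sqrt{2/\pi}\,\epsilon$. By Jensen's inequality, it suffices to bound $Q$. Write $\Gamma=\Gamma(\xi)$.

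Fix a coupling and take an independent $G'\sim\mathcal N(0,I)$. The vectors $G^\pm=(G\pm G')/\sqrt2$ are independent standard Gaussians. With $\mathcal B(x,y)=\langle N(G^+\circ x),N(G^-\circ y)\rangle$,

$$\mathbb E|N(G\circ\xi)|^2=\mathbb E|N(G'\circ\xi)|^2+2\,\mathbb E\mathcal B(\xi,\xi)\le\operatorname{tr}N^2+2\,\mathbb E\mathcal B(\xi,\xi).$$

Take $\xi^k$ as in the proof of Lemma 2. It is the conditional mean of a fresh posterior draw, which has the law of $\xi$. So $\mathbb E|N(G^\pm\circ\xi^k)|^2\le Q$. By Cauchy–Schwarz,

$$\mathbb E[\mathcal B(\xi,\xi)-\mathcal B(\xi^0,\xi^0)]\le2\sqrt{3Q\,e_\xi(1)}\le C\sqrt{Q\Gamma}.$$

For $k\le-1$, let $d=\xi^{k+1}-\xi^k$. The increment of $\mathcal B(\xi^k,\xi^k)$ is $\mathcal B(d,\xi^{k+1})+\mathcal B(\xi^k,d)$. We bound the first term, and the second is treated symmetrically. The first term equals $\langle G^+,d\circ u\rangle$, where $u=N^2(G^-\circ\xi^{k+1})$ and $\mathbb E|u|^2\le Q$.

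Split $d=d'+d''$, where $d_i'=d_i\mathbf 1\{|d_i|\le M\}$ and $M=2^{-k/4}$. The vector $d'\circ u$ is a function of $G^-$ and the path up to time $4^{k+1}$. Since $G^+$ and $G^-$ are independent,

$$\mathrm{MI}(G^+;d'\circ u)\le\mathrm{MI}(G^+,G^-;\text{path})\le j_\xi(2^{k+1})\le2^{k+1}\Gamma .$$

By (A2), the contribution of $d'$ is at most $C2^{k/4}\sqrt{Q\Gamma}$. Each $d_i$ is normal with variance at most one, so

$$\mathbb E|G^+\circ d''|^2\le M^{-6}\sum_i\mathbb E[(G_i^+)^2d_i^8]\le CM^{-6}e_\xi(2^k)\le C2^{k/2}\Gamma .$$

The contribution of $d''$ is therefore also at most $C2^{k/4}\sqrt{Q\Gamma}$. Since $\mathbb E\mathcal B(\xi^k,\xi^k)\to0$ as $k\to-\infty$, summing gives $Q\le\operatorname{tr}N^2+C\sqrt{Q\Gamma}$, and the claim follows. ■

### Proof of Lemma 5

We have $\mathcal I(\theta_i\mid D_p)\ge p/2$. Also $\mathcal I(\theta_i\mid D_q)\le nq$, since $D_q$ is nonempty with probability at most $nq$. So the integrand defining $a_i$ is at least $p/4$ for $t\le1/(2\sqrt n)$. This gives the first bound.

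Let $\Sigma^{(j)}=\operatorname{Cov}(\theta\mid D_q^{-j})$. Differentiating in each retention probability and using linear regression on $X_j$ gives

$$-r_i'(q)\ge\sum_j\mathbb E\,\frac{(\Sigma_{ij}^{(j)})^2}{1+\Sigma_{jj}^{(j)}}. \tag{A4}$$

For $q\le p$, Jensen's inequality bounds the term $j=i$ from below by $r_i(p)^2/2$. Then (1) gives the second bound.

For a Gaussian prior, let $\Sigma=\operatorname{Cov}(\theta\mid D_q)$. Its $j$th column equals that of $\Sigma^{(j)}$, divided by $1+\Sigma_{jj}^{(j)}$ if record $j$ is retained. So (A4) gives

$$-R'(q)\ge\tfrac12\mathbb E\operatorname{tr}\Sigma^2\ge\tfrac12\operatorname{tr}\big[(\mathbb E\Sigma)^2\big].$$

We have $\Sigma=K^{1/2}(I+K^{1/2}\Lambda K^{1/2})^{-1}K^{1/2}$, where $\Lambda$ is the diagonal matrix of retention indicators. Operator convexity of the inverse gives $\mathbb E\Sigma\succeq K(I+qK)^{-1}$. By (1),

$$\mathcal A\ge\frac12\sum_j\int_0^p\sqrt{q/p}\,\frac{\lambda_j^2}{(1+q\lambda_j)^2}\,dq\ge c\Psi,$$

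where the last step restricts the $j$th integral to $q\le p\min\{1,1/\lambda_j\}$. ■

### Proof of Corollary 1

Part 1 follows from Theorem 1 and Lemma 5.

Lemma 5 also gives $\mathcal A/n\ge\frac p3(R(p)/n)^2$. Hence $L^*/n\to0$ if and only if $\int_0^1R(pt^2)\,dt/n\to0$. Part 2 follows by monotonicity of $R$ and bounded convergence.

In part 3, there is a fixed $t_0>0$ with $R(pt_0^2)\ge2R(p)$ for large $n$. Thus $\mathcal A\ge t_0R(p)$, and $L^*/n$ has the order of $\int_0^1(1+pnt^2)^{-\gamma}\,dt$. ■

### Proof of Proposition 1

Let $\theta_i=\theta_0w_i$. Here $\theta_0$ is a uniform sign, and the $w_i$ are independent signs equal to $-1$ with probability $\rho=n^{-1/4}$.

By a Chernoff bound, the sign of the sum of the records in $D_q^{-i}$ misses $\theta_0$ with probability at most $Ce^{-cnq}$. So $r_i(q)\le\operatorname{Var}(w_i)+Ce^{-cnq}$. Given $\theta_0$ and all records, the posterior probability of $w_i=-1$ is at most $2\rho e^{-2\theta_0X_i}$. So $r_i(p)\ge\operatorname{Var}(w_i)-C\rho^2$. Together with Lemma 5, these bounds give $\mathcal A\asymp\sqrt n$ and $R(p)\asymp n\rho$. It remains to show that $L^*\ge cn\rho$.

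Suppose first that the mechanism knows $\theta_0$. Let $E_i=\{0<\theta_0X_i<t\}$, with $t$ chosen so that $\mathbb E[\theta_0Z_i\mathbf 1_{E_i}]=0$. At $\rho=0$ this equation has the simple root $t=2$, so we can take $t=2+O(\rho)$. Put $u_i=S_i\mathbf 1_{E_i}$. Bayes' rule gives

$$\mathbb E[Z_i\mid\theta_0,u]=0,\qquad\mathbb E[w_i\mid\theta_0,u]=c_0+c_1u_i,\qquad c_0=1-O(\rho),\quad c_1\asymp\rho .$$

Output $(\theta_0,u)$ with probability $1/2$, and an independent copy otherwise. Then $\hat Z=0$, and the estimates of $\theta$ are halved. When the true output is used and $E_i$ occurs, sharing raises $b_i$ by $c_1(w_i-c_0/2-c_1/4)$. Otherwise it has no effect on $b_i$. The gain from sharing is therefore at least $c\alpha\rho$. By (3), an announced equal mixture with disclosure at rates $c'\rho$, for small $c'$, keeps gains of order $\alpha\rho$ and has leakage of order $n\rho$.

Finally, replace $\theta_0$ by the sign of the sum of the shared records. The two outputs $Y,Y'$ can be coupled to differ with probability $\varepsilon\le e^{-cn}$. For $|W|\le M$, using each posterior-mean function on the other output shows that $\|\mathbb E[W\mid Y]-\mathbb E[W\mid Y']\|_2\le CM\sqrt\varepsilon$. Truncating $Z_i$ at $M=n$, we see that all gains and leakages change by exponentially small amounts. ■

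### Proof of Lemma 6

A posterior draw has the same joint law with $D$ as $\theta$ does. We may therefore compute any expectation involving only $(D,U)$ in an *auxiliary model*, in which $U=U^{s_0}$ is a weak signal of the true state, conditionally independent of $D$. Put $\mu_i=\mathbb E[\theta_i\mid D]$. Then $\phi_i=\mathbb E[\mu_i\mid U]$, and

$$g_i=\mathbb E\mu_i^2-\mathbb E\phi_i^2=\mathbb E(\mu_i-\phi_i)^2 .$$

Fix $\omega\ge0$, and apply Lemma A1 with $W=\theta$ and $\nu$ the law of $\phi(U)$. Put $M=\sum_i\omega_i\mathbb E\mu_i^2$. In the auxiliary model,

$$\mathbb E[U_i\phi_i]=\mathbb E[U_i\mu_i]=s_0\mathbb E[\theta_i\mu_i]=s_0\mathbb E\mu_i^2,$$

so $F(s_0)\ge s_0M$. By Lemma A2,

$$M-H(s)\ge\frac12\sum_i\omega_i\big[g_i+r_i(4B^2s^2)-r_i(p)\big]\ge0 .$$

Since $\chi s\le1/2$, Lemma A1 gives

$$\frac d{ds}\big[e^{-\chi s}(F-sM)\big]\le-e^{-\chi s}(1-\chi s)(M-H)\le-\frac14(M-H).$$

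Integrating over $[0,s_0]$, we obtain $F(0)\ge\frac{s_0}8\sum_i\omega_i(g_i+a_i)$.

The vectors $(\mathbb E[U_i^0\xi_i])_i$ attained by couplings of $U^0$ with $\xi\sim\nu$ form a compact convex set. The last inequality holds for every $\omega\ge0$. By the separating hyperplane theorem, a single coupling satisfies $\mathbb E[U_i^0\xi_i]\ge\frac{s_0}8(g_i+a_i)$ for all $i$.

For a bounded prior, take $\zeta=U^0$. For a Gaussian prior, $\mathbb E[\mu\mid\theta]$ is linear in $\theta$, so $\phi$ is linear and $\nu$ is Gaussian. Replace the coupling by the jointly Gaussian one with the same covariance, and take $\zeta=\operatorname{sgn}U^0$. This multiplies each expectation by $\sqrt{2/\pi}>1/2$. In both cases, draw $\tilde U$ from the law of $U$ given $\phi(U)=\xi$. ■

### Proof of Lemma 7

Let $\mathcal F$ be generated by $(\theta,Z,T,T\circ S,\sigma)$. Given $\mathcal F$, the variables $S_i$ with $T_i=0$ are independent Bernoulli($p$). So $\eta$ and $\zeta$ are each uniform given $\mathcal F$. Thus $(\zeta,\tilde U)$ has the law in Lemma 6 and is independent of $\mathcal F$. Since $U$ and $\tilde U$ have the same law, the posterior probability of the synthetic release is always $\tau$. This gives the stated estimates.

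Bayes' rule gives

$$\mathbb E[S_i-p\mid\mathcal F,\zeta,\tilde U]=T_i(S_i-p)+p(1-p)(1-T_i)\sigma_i\zeta_i .$$

The first term has mean zero and is independent of $(\theta,Z,\tilde U)$. Also, $T_i$ is independent of $(\theta,Z,\sigma_i,\zeta,\tilde U)$. Hence $\partial_iW=\frac12\mathbb E[\sigma_i\zeta_iW]$ for every integrable function $W$ of $(\theta,Z,\tilde U)$.

Apply this to $b_i=2\tau\theta_i\phi_i-\tau^2\phi_i^2$ and $\ell_i=2\tau Z_i\psi_i-\tau^2\psi_i^2$. By (2) and Lemma 6,

$$\partial_i\ell_i=0,\qquad\partial_ib_i=\tau\,\mathbb E[\sigma_i\theta_i]\,\mathbb E[\zeta_i\phi_i(\tilde U)]\ge\frac{\tau\kappa_is_0}{32B}(g_i+a_i).\qquad■$$

### Proof of Lemma 8

Let $D^+=(D^{-i},X_i)$, $\mu^+=\mathbb E[\theta_i\mid D^+]$ and $\mu^-=\mathbb E[\theta_i\mid D^{-i}]$. Given $S$, the posterior draw has the prior law, so $U$ is independent of $S$. The terms $\phi_i^2$ and $\psi_i^2$ therefore do not contribute to $\partial_i$. Conditioning on $D$ and passing to the auxiliary model of the proof of Lemma 6 gives

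$$\partial_ib_i=2\tau\,\mathbb E[(\mu^+-\mu^-)\phi_i],\qquad\partial_i\ell_i=\frac{2\tau}p\,\mathbb E\psi_i^2,\qquad\mathbb E(\mu^+-\phi_i)^2\le\frac{g_i}p .$$

Put $d=\mu^+-\mu^-$. Since $\mathbb E[d\mu^+]=\mathbb Ed^2$,

$$\mathbb E[d\phi_i]=\mathbb Ed^2+\mathbb E[d(\phi_i-\mu^+)]\ge-\tfrac14\mathbb E(\mu^+-\phi_i)^2 .$$

Hence $\partial_ib_i\ge-\tau g_i/(2p)$.

For the leakage, define $\mathsf Pf=\mathbb E[\mathbb E[f\mid D^+]\mid\theta]$ on square-integrable functions of $\theta$. This operator is self-adjoint, with $0\preceq\mathsf P\preceq I$. Let $f=(I-\mathsf P)\theta_i$, which is centered, and linear if the prior is Gaussian. Since $\mathbb E[Z_i\mid D]=S_i(X_i-\mu^+)$, we have $\psi_i=p\,\mathbb E[f\mid U]$ in the auxiliary model. By Lemma A2,

$$\frac{\mathbb E\psi_i^2}{p^2}\le\mathcal I(f\mid D^+)=\langle\theta_i,\mathsf P(I-\mathsf P)^2\theta_i\rangle\le\langle\theta_i,(\mathsf P-\mathsf P^2)\theta_i\rangle=\mathbb E\operatorname{Var}(\mu^+\mid\theta).$$

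Given $\theta$, the variables $\mu^+$ and $\phi_i$ are independent. So the last quantity is at most $\mathbb E(\mu^+-\phi_i)^2\le g_i/p$, and $\partial_i\ell_i\le2\tau g_i$. Combining the two bounds with $\beta<\alpha$ proves the lemma. ■

### Proof of Theorem 3

By Theorem 1, such an equilibrium has $L\ge c\sqrt n$ for large $n$. Let $e=\theta_1-\hat\theta_1$, so that $\|e\|_4\le2\|\theta_1\|_4$. By Hölder's inequality,

$$\Pi=-\mathbb E\Big[e^2\sum_i\epsilon_i\Big]\le\|e\|_2\,\|e\|_4\,\Big\|\sum_i\epsilon_i\Big\|_4\le C\sqrt n\,\|e\|_2 .$$

Lemma 1 now gives $\mathbb Ee^2\ge c$.

For the last claim, keep each shared record with probability $1/2$ and shuffle all kept records. Suppose that all available users share. Then $\hat\theta_1$ is the sum of the kept records divided by one plus their number, and $\hat Z_i=\hat\theta_1/n$. With $k\sim\mathrm{Bin}(n-1,p/2)$, the gain from sharing is at least

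$$\frac12\,\mathbb E\Big[\frac\alpha{(k+1)(k+2)}-\frac{2\beta}{n(k+2)}\Big]=\frac{2(\alpha-p\beta)+o(1)}{p^2n^2}>0 .$$

In this equilibrium, $\mathcal I(\theta_1\mid Y)\to1$ and $\mathcal I(Z_i\mid Y)\le n^{-2}$. ■
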